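# THE PRICE OF BEING HEARD: SOCIAL LEARNING FROM A STUBBORN AGENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent receives a private signal every period and observes the actions of a partner whom she takes to be a Bayesian like herself. We ask how badly the partner can mislead her. If he is known not to see her actions, she learns exponentially fast whatever he does. If he sees them, then by repeating the wrong action forever he makes her wrong in all but $(\kappa+o(1))\,n/\log n$ of the first $n$ periods. No undetectable strategy does better to first order. We express $\kappa$ in terms of the persistence exponent of one Brownian motion above another.

JEL classifications: C73, D82, D83

## 1. Introduction

People who learn from the choices of others usually cannot check what those choices rest on. A colleague who keeps to his position may have strong evidence, or he may never change his mind. Harel, Mossel, Strack, and Tamuz [2014] (henceforth HMST) compare two arrangements for a pair of Bayesian agents who receive a private signal each period. Under *unidirectional* observation agent 1 sees the actions of agent 2. Under *bidirectional* observation each sees the actions of the other. Agent 1 learns exponentially fast in both, but the exponent is smaller in the second.

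We ask a different question about the same two arrangements: how much power does agent 2 have over agent 1? We keep her decision rule and her signals as in HMST. We let him choose his actions freely, provided that he never does something that a Bayesian could not have done.

In the unidirectional case he has little power. Her probability of error still vanishes exponentially.

Our main result is that in the bidirectional case he can stop her from learning. He does not need any information about her to do so. It suffices that he be *stubborn*, taking the wrong action in every period. She then joins him in all but about $\kappa n/\log n$ of the first $n$ periods, although her own evidence for the truth grows linearly. We calculate $\kappa$ and show that stubbornness is asymptotically his best strategy.

The mechanism is as follows. When agent 1 dissents, she reveals roughly how much evidence she has. If agent 2 sees this and does not move, she infers that he has at least as much evidence pointing the other way, and probably more. So she returns to his action, and by the time of her next dissent she credits him with still more evidence. An agent who cannot see her dissent gets no such credit for ignoring it.

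The contrast persists when agent 1 assigns a small probability $\varepsilon$ to stubbornness. Against a stubborn partner her expected number of mistakes stays bounded as $\varepsilon\to0$ in the unidirectional case. In the bidirectional case she makes, to first order, as many mistakes as if she thought that a partner who is not stubborn knows the state. We also show that, when signals are weak enough, one stubborn agent can prevent a group of any given size from learning.

**Relation to the literature.** The work following HMST studies the exponential rate of learning when agents understand each other's strategies. Harel et al. [2021], Huang, Strack, and Tamuz [2024] and Brandl [2025] bound this rate independently of the number of agents. Rospuskova [2026] and Liu [2026] show that it exceeds the autarky rate, and Liu shows that for binary signals it equals the groupthink bound of HMST. These results average over histories and do not say what happens along those that we study. The factorization of histories in Claim 2 is taken from this literature.

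That a Bayesian must respond to persistent disagreement goes back to Aumann [1976] and Geanakoplos and Polemarchakis [1982]. There private information is fixed, while here fresh evidence keeps reopening the disagreement. Stubborn agents are known to sway non-Bayesian learners (Acemoglu et al. [2013], Vial and Subramanian [2019]). Wrong beliefs about others can also prevent Bayesian learning in large populations (Frick, Iijima, and Ishii [2020], Bohren and Hauser [2021]). We know of no earlier analysis of the worst-case partner in the HMST model.

Our sharp constant uses a theorem of Mallein and Miłoś [2018] on a random walk above a random wall. The excursion exponent $2\gamma+\frac12$ of Proposition 11 appears, for branching random walks, in Mallein and Miłoś [2019]. In our problem the wall is generated by the agent's own inferences.

## 2. Definitions and results

### 2.1. The probability space

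The state $\Theta$ is uniform on $\{+1,-1\}$. Given $\Theta$, the signals $X^i_k\in\{+1,-1\}$ are independent, and each equals $\Theta$ with probability $p\in(\frac12,1)$. Let $S^i_n=\sum_{k\le n}X^i_k$ and
$$q=1-p,\qquad v=p-q,\qquad \lambda=\log(p/q),\qquad \mu=\lambda v.$$
We write $X_k$ and $S_n$ for $X^1_k$ and $S^1_n$. By symmetry we take the true state to be $+1$, and $\mathbb P$ denotes probability conditioned on this.

### 2.2. The agents' actions

A *Bayesian* agent plays the state that she considers more likely, and plays $0$ when indifferent. In period $n$ she knows her first $n$ signals and, if she observes the other agent, his first $n-1$ actions.

Agent 1 is Bayesian and believes that agent 2 is too. Her action is $C^1_n$ in the unidirectional case and $D_n$ in the bidirectional case.

Agent 2 in fact chooses his action $E_n\in\{-1,0,+1\}$ by a *strategy*, an arbitrary function of past actions. A strategy is *plausible* if every history it produces has positive probability in agent 1's model. The *stubborn* strategy is $E_n\equiv-1$. Our bounds are uniform over plausible strategies, so they extend to randomized ones.

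### 2.3. Asymptotics

HMST show that the error exponent is $a_p=-\log(2\sqrt{pq})$ for an isolated agent. Under unidirectional observation it is
$$b_p=a_p+D_{KL}\big(\tfrac{1+t^*}{2}\,\big\|\,p\big),\qquad t^*=a_p/\lambda .$$
Since $a_p=D_{KL}(\frac12\|p)<D_{KL}(q\|p)=\mu$, we have $t^*<v$ and $b_p>a_p$.

Call period $k$ a *dissent* if $D_k\ne-1$, and let $K_n$ be the number of dissents up to time $n$. In every other period agent 1 takes the wrong action.

Let $B$ and $B'$ be independent standard Brownian motions. Mallein and Miłoś [2018] show that there is a constant $\gamma>\frac12$ such that, almost surely,
$$\mathbb P[\,1+B_s\ge B'_s\text{ for all }s\le t\mid B'\,]=t^{-\gamma+o(1)}.$$
Define
$$\kappa_p=\frac{(1+p)(\mu-a_p)}{\gamma+\frac12}.$$

### 2.4. Main results

**Theorem 1 (The power of a stubborn agent).**

1. *In the unidirectional case, $\mathbb P[C^1_n\neq+1]\le e^{-(b_p-a_p)n+o(n)}$ for every plausible strategy, with equality for the stubborn one.*

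2. *In the bidirectional case the stubborn strategy is plausible. Against it, $K_n=O(n/\log n)$ almost surely, and*
$$\frac{K_n\log n}{n}\to\kappa_p\quad\text{in probability.}$$

3. *For every $\delta>0$, $\mathbb P[K_n\ge(\kappa_p-\delta)n/\log n]\to1$, uniformly over plausible strategies.*

4. *Suppose it is commonly known that agent 2 is stubborn with probability $\varepsilon$, independently of the state and signals, and is Bayesian otherwise. Let $M_\varepsilon$ count the periods in which agent 1 fails to play $+1$ against the stubborn type. In the unidirectional case $\sup_\varepsilon\mathbb E M_\varepsilon<\infty$. In the bidirectional case $M_\varepsilon/\log(1/\varepsilon)\to1/\mu$ in probability as $\varepsilon\to0$.*

5. *Suppose that $N$ Bayesian agents and one stubborn agent, whom they believe to be Bayesian, all observe each other. If $N(p-q)<1$, then with positive probability the history never contradicts their model and the periods in which one of them fails to play $+1$ have positive lower density.*

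Part (1) is a short consequence of calculations like those in HMST. Most of the work goes into (2) and (3).

Throughout, $\ell=\log n$, and $c,C$ are positive constants that depend on $p$ and may change from line to line. For random quantities, $o(\cdot)$ is meant in probability, uniformly over plausible strategies.

## 3. Inference from actions

A *path* is a sequence $u_0=0,u_1,\dots,u_n$ with steps $\pm1$. Let $Q$ and $\bar Q$ be the laws of a random path $U$ whose independent steps equal $+1$ with probability $p$ and $q$, respectively. Then $\bar Q[u]=e^{-\lambda u_n}Q[u]$. The *score* of a nonempty set $V$ of paths is
$$m(V)=\frac1\lambda\log\frac{Q[V]}{\bar Q[V]}=-\frac1\lambda\log\mathbb E_Q\big[e^{-\lambda U_n}\mid V\big].\tag{1}$$
It does not change if $V$ is regarded as a set of longer paths.

Given a history of actions, set $x_0=y_0=0$ and define
$$W_n=\{u:\operatorname{sgn}(u_k-y_{k-1})=D_k\text{ for }1\le k\le n\},\qquad x_n=m(W_n),$$
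$$V_n=\{u:\operatorname{sgn}(x_{k-1}-u_k)=E_k\text{ for }1\le k\le n\},\qquad y_n=m(V_n).$$
Thus $x_n$ is the evidence for $+1$ revealed by agent 1's actions, and $y_n$ is the evidence for $-1$ that she attributes to agent 2.

**Claim 2.** *$D_n=\operatorname{sgn}(S_n-y_{n-1})$. The same formula gives $C^1_n$ if every $x_k$ is replaced by $0$.*

*Proof.* Suppose inductively that, in agent 1's model, the history up to time $n-1$ is the event $\{S^1\in W_{n-1},\,-S^2\in V_{n-1}\}$. The pair $(S^1,-S^2)$ has law $Q\times\bar Q$ in state $+1$ and $\bar Q\times Q$ in state $-1$. So the agents' log-likelihood ratios at time $n$ are $\lambda(S^1_n-y_{n-1})$ and $\lambda(S^2_n+x_{n-1})$. This gives the formula and the inductive step. If agent 2 observes nothing, the term $x_{n-1}$ is absent. $\square$

A strategy is therefore plausible exactly when $V_n$ is never empty. For the stubborn strategy,
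$$V_n=\{u:u_k>x_{k-1}\text{ for }1\le k\le n\}.$$
This set contains the path $u_k=k$, because $x_{k-1}\le k-1$. So stubbornness is plausible.

The next claim is read off from the last expression in (1).

**Claim 3.**

(a) *$m(V)$ lies between the smallest and largest endpoints of paths in $V$.*

(b) *Imposing a lower bound on the endpoint weakly raises $m$, and imposing an upper bound weakly lowers it. Hence $E_n=-1$ implies $y_n\ge y_{n-1}$, and $D_n=-1$ implies $x_n\le x_{n-1}$. By (a), $D_n\ne-1$ implies $x_n\ge y_{n-1}$.*

(c) *If all endpoints in $V$ exceed $w$, and $Q[U_n=z\mid V]\le\pi$ for all $z$, then $m(V)\ge w+\lambda^{-1}\log(c/\pi)$.*

For nonempty sets of paths, write $V\preceq V'$ if $u\wedge u'\in V$ and $u\vee u'\in V'$ for all $u\in V$ and $u'\in V'$. Minima and maxima are pointwise. We prove the following in the appendix.

**Lemma 4.** *If $V\preceq V'$ then $m(V)\le m(V')$. Moreover, under either $Q$ or $\bar Q$, the walk conditioned on $V$ is stochastically below the walk conditioned on $V'$. The latter also holds when the two walks have different starting points of the same parity.*

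We also need to compare $x_n$ with agent 1's actual evidence.

**Lemma 5.** *For every plausible strategy, $h>0$ and $\sigma<k$:*

(a) *$\mathbb P[x_k\ge S_k+h\mid\text{history up to }k]\le e^{-\lambda h}$.*

(b) *$\mathbb P[\text{there is no dissent in }[\sigma+2,k]\text{, and }x_k<x_\sigma-h]\le3e^{-\lambda h}$.*

*Proof.* Given the history, $S$ has law $Q[\,\cdot\mid W_k]$. By (1), $e^{\lambda(x_k-S_k)}$ has conditional mean one, which gives (a).

For (b), note that $\lambda(x_k-x_\sigma)\ge\log Q[W_k\mid W_\sigma]$. So any continuation of the history at time $\sigma$ with $x_k<x_\sigma-h$ has conditional probability below $e^{-\lambda h}$. At most three continuations have no dissent in $[\sigma+2,k]$. $\square$

## 4. Observing actions unidirectionally

Let $\rho_j=\bar Q[U_i\ge0\text{ for all }i\le j]$. Under $\bar Q$ the walk hits $-1$ almost surely. It first does so at time $2i+1$ with probability $\frac1{i+1}\binom{2i}{i}p(pq)^i$. Hence
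$$r_j:=\frac1\lambda\log\frac1{\rho_j}=t^*j+O(\log(j+2)),\qquad \lim_{J\to\infty}\frac{\rho_{2J+1}}{\rho_{2J}}=4pq.\tag{2}$$

The next lemma says that, unless $x$ rises, agent 2 gains credit at speed at most $t^*$.

**Lemma 6.** *For any plausible strategy, if $x_{t-1}\ge x_t\ge\dots\ge x_{t+j-1}$ then*
$$y_{t+j}\le\max(y_t,\,x_{t-1}+1)+r_j.$$
*In the bidirectional case the hypothesis holds if there is no dissent in $[t,t+j-1]$.*

*Proof.* Suppose first that $E_k=-1$ for all $k\in[t,t+j]$. A path in $V_t$ ends above $x_{t-1}$, so any continuation that never goes below that endpoint lies in $V_{t+j}$. Thus $\bar Q[V_{t+j}]\ge\rho_j\bar Q[V_t]$, while $Q[V_{t+j}]\le Q[V_t]$. This gives $y_{t+j}\le y_t+r_j$.

Otherwise let $s$ be the last time in $[t,t+j]$ with $E_s\neq-1$. Then $u_s\le x_{s-1}\le x_{t-1}$ on $V_s$, so $y_s$ and $y_{s+1}$ are at most $x_{t-1}+1$. If $s<t+j$, apply the first case from time $s+1$. $\square$

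*Proof of Theorem 1(1).* Here $x\equiv0$, so Lemma 6 gives $y_n\le t^*n+O(\log n)$. For the stubborn strategy this is an equality, since $Q[V_n]\ge p-q$ and $\bar Q[V_n]=q\rho_{n-1}$. An error is the event $S_n\le y_{n-1}$, and Cramér's Theorem gives the exponent $D_{KL}(\frac{1+t^*}2\|p)=b_p-a_p$. $\square$

## 5. Observing a stubborn agent bidirectionally

### 5.1. Learning fails

The key observation is that a walk conditioned to stay above a wall of its own slope ends well above that wall.

**Lemma 7.** *Let $n$ be large, and let $w_k<k$ and $w_k\le vk+2\ell\sqrt n$ for $1\le k\le n$. Then $V=\{u:u_k>w_k\text{ for }1\le k\le n\}$ satisfies*
$$Q[V]\ge e^{-Cn^{3/5}}\qquad\text{and}\qquad m(V)\ge w_n+c\ell.$$

*Proof.* Suppose that the first $\lceil n^{3/5}\rceil$ steps go up, and that the subsequent partial sums never fall more than $\ell\sqrt n$ below their means. Then the path lies in $V$. The second event has probability at least $\frac12$, which proves the first bound.

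Let $f(z)=Q[U_n=z\mid V]$. For $z\ge vn+n^{9/10}$, Hoeffding's inequality gives $f(z)\le e^{-n^{4/5}/2}/Q[V]\le1/n$.

The event $V$ is increasing, and $\{u_n=z\}\preceq\{u_n=z+2\}$. So $Q[V\mid U_n=z]$ is nondecreasing in $z$ by Lemma 4. For $z\le vn+2n^{9/10}$ with $f(z)>0$ it follows that
$$\frac{f(z+2)}{f(z)}\ge\frac{Q[U_n=z+2]}{Q[U_n=z]}=\frac{p(n-z)}{q(n+z+2)}\ge1-Cn^{-1/10}.$$
Thus, if $z<vn+n^{9/10}$, then $f(z+2i)\ge cf(z)$ for $0\le i\le n^{1/10}$. Since $f$ sums to one, $\max f\le Cn^{-1/10}$. Now apply Claim 3(c). $\square$

Let $\mathcal R_n$ be the event that
$$|S_j-S_i-v(j-i)|\le\ell\sqrt{j-i}\quad\text{and}\quad x_j\le S_j+\ell^2\qquad\text{for all }0\le i<j\le n.$$
By Hoeffding's inequality and Lemma 5(a), $\mathbb P[\mathcal R_n^c]\le Cn^2e^{-c\ell^2}$. So almost surely $\mathcal R_n$ holds for all large $n$. Against the stubborn strategy, Lemma 7 with $w_k=x_{k-1}$ then gives
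$$y_n\ge x_{n-1}+c\log n.\tag{3}$$

Call a dissent $\sigma$ a *first dissent* if $D_{\sigma-1}=-1$.

**Theorem 8.** *Against the stubborn strategy, almost surely, $K_n=O(n/\log n)$ and every sufficiently late first dissent $\sigma$ has the following properties:*

(a) *$X_\sigma=+1$ and $x_\sigma>S_\sigma-1$;*

(b) *period $\sigma+1$ is a dissent only if $X_{\sigma+1}=+1$;*

(c) *there is no dissent in $[\sigma+2,\sigma+c\log\sigma]$.*

*Proof.* By (3) and Claim 3(b), every late dissent $\sigma$ satisfies
$$y_{\sigma+1}\ge x_\sigma+c\log\sigma\ge y_{\sigma-1}+c\log\sigma.$$
The sequence $y$ is nondecreasing and $0\le y_n\le n$. Summing over dissents in $[\sqrt n,n]$ gives $K_n=O(n/\log n)$.

At a first dissent, $S_{\sigma-1}<y_{\sigma-2}\le y_{\sigma-1}\le\min(S_\sigma,x_\sigma)$, which proves (a). If $X_{\sigma+1}=-1$ then $S_{\sigma+1}=S_{\sigma-1}<y_\sigma$, which proves (b). Finally, $y_{\sigma+1}>S_\sigma-1+c\log\sigma$, and $S$ rises by at most one per period. This proves (c), with a smaller $c$. $\square$

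This has a consequence for an honest partner who is not watching.

**Corollary 9.** *Suppose that agent 2 plays $\operatorname{sgn}S^2_n$, while agent 1 uses the bidirectional rule for as long as the history is consistent with it. Then $\mathbb P[D_n\ne+1]\ge e^{-a_pn+o(n)}$. Her exponent is thus no better than in isolation.*

*Proof.* With probability $q\rho_{n-1}=e^{-a_pn+o(n)}$, independently of $S$, agent 2 plays $-1$ through time $n$. By Theorem 8, against stubborn play every late dissent requires $X_n=+1$. So the conditional probability that $D_n=-1$ is at least $q-o(1)$. $\square$

### 5.2. The time between dissents

From now on $Y=U-S$. Probabilities under $Q$ are taken over $U$ alone, with $S$ and the history held fixed. We use the following case of Mallein and Miłoś [2018, Theorem 1.11 in the arXiv version].

**Theorem 10 (Mallein and Miłoś).** *Let $f(k)$ be either $0$ or $\lceil k^{1/4}\rceil$. Let $h_n\uparrow\infty$ with $h_n=n^{o(1)}$, and let $0\le A<A'\le\infty$. For almost every $S$,*
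$$Q\big[Y_k\ge f(k)-h_n\text{ for all }k\le n,\ \ A\sqrt n<Y_n<A'\sqrt n\big]=n^{-\gamma+o(1)}.$$
*The same holds with $-Y$ in place of $Y$.*

For any plausible strategy, let
$$V'_n=\{u:u_k>x_{k-1}\text{ and }u_k\ge S_k\text{ for }1\le k\le n\}.$$
The next two statements are proved in the appendix.

**Proposition 11.** *For every plausible strategy:*

(a) $Q[V'_n]=n^{-\gamma+o(1)}$;

(b) $Q[V'_n,\ Y_n\le3\sqrt\ell\,]\ge n^{-2\gamma-1/2+o(1)}$;

(c) $Q[Y_k\ge-\ell^5\text{ for all }k\le n,\ Y_n\le\ell^5]\le n^{-2\gamma-1/2+o(1)}$.

**Lemma 12.** *Against the stubborn strategy, almost surely for all large $n$, we have $x_{k-1}\ge S_k-\ell^5$ for all $1\le k\le n$.*

Informally, the ratio of (b) to (a) is agent 1's odds on the truth just after her dissent is ignored. These odds are about $n^{-(\gamma+1/2)}$. Her log-odds then recover at speed $\mu-a_p$, which takes time
$$T_n=\frac{(\gamma+\frac12)\,\ell}{\mu-a_p}.$$

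**Proposition 13.** *Fix $\delta\in(0,1)$. Against the stubborn strategy, with probability tending to one, no first dissent $\sigma\in(n,n+\ell^2]$ is followed by a dissent in $[\sigma+2,\sigma+(1-\delta)T_n]$.*

*Proof.* By Lemma 5(b), Hoeffding's inequality and a union bound, the following hold with probability tending to one for all $n<\sigma\le j\le n+2\ell^2$:

- if there is no dissent in $[\sigma+2,j]$, then $x_j\ge x_\sigma-\sqrt\ell$;
- if $j-\sigma\le T_n$, then $S_j-S_\sigma\le v(j-\sigma)+\ell^{2/3}$.

We may also assume the conclusions of Theorem 8 and Lemma 12.

Suppose that $\sigma$ violates the statement, and let $k+1$ be the earliest dissent at or after $\sigma+2$. Every $u\in V_k$ has $u_\sigma\ge u_{\sigma+1}-1>x_\sigma-1>S_\sigma-2$. By parity, $z=u_\sigma-S_\sigma$ is nonnegative. Also $u_k>x_{k-1}>S_\sigma-1-\sqrt\ell$.

Since $\mathbb E_{\bar Q}e^{\lambda U_1/2}=e^{-a_p}$, Markov's inequality gives
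$$\bar Q[U_k-U_\sigma>-z-1-\sqrt\ell\,]\le e^{-a_p(k-\sigma)+\lambda(z+1+\sqrt\ell)/2}.$$
Changing measure up to time $\sigma$, we obtain
$$\bar Q[V_k]\le e^{-\lambda S_\sigma-a_p(k-\sigma)+o(\ell)}\sum_{z\ge0}e^{-\lambda z/2}\,Q[V_\sigma,\ Y_\sigma=z].$$

The terms with $z>\ell^2$ contribute at most $e^{-\lambda\ell^2/2}$. For $z\le\ell^2$, the event in the sum implies $Y_n\le3\ell^2$. By Lemma 12 it also implies $Y_j\ge-\ell^5$ for all $j\le n$. So Proposition 11(c) bounds the sum by $n^{-2\gamma-1/2+o(1)}$, simultaneously for all $\sigma$.

On the other hand, $Q[V_k]\ge Q[V'_{2n}]=n^{-\gamma+o(1)}$. Hence
$$\lambda(y_k-S_\sigma)\ge(\gamma+\tfrac12)\ell+a_p(k-\sigma)-o(\ell).$$
But $\lambda(S_{k+1}-S_\sigma)\le\mu(k-\sigma)+o(\ell)$ and $k-\sigma\le(1-\delta)T_n$. Therefore $S_{k+1}<y_k$, and $k+1$ is not a dissent, a contradiction. $\square$

We will use the following observation twice. If each indicator $I_\sigma$ is determined by $X_1,\dots,X_\sigma$, then
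$$\sum_{\sigma\le n}I_\sigma\mathbf 1\{X_{\sigma+1}=+1\}=p\sum_{\sigma\le n}I_\sigma+o(n/\ell),\tag{4}$$
because the difference is a martingale with variance at most $n$.

**Theorem 14.** *Against the stubborn strategy, $K_n\le(\kappa_p+o(1))\,n/\ell$.*

*Proof.* Cut time into windows $(n_i,n_{i+1}]$, where $n_0=3$ and $n_{i+1}=n_i+\lfloor\log^2n_i\rfloor$. Then $\sum_{n_i\le n}\log n_i\sim n/\ell$.

By Proposition 13, with probability tending to one as $i\to\infty$, window $i$ contains at most $1+\log^2n_i/((1-\delta)T_{n_i})$ first dissents. By Theorem 8(c), almost surely every late window contains at most $C\log n_i$ of them. Markov's inequality then shows that the windows violating the first bound contribute $o(n/\ell)$.

As $\delta$ is arbitrary, there are at most $(1+o(1))n/T_n$ first dissents up to time $n$. By Theorem 8(b), (c) and equation (4),
$$K_n\le(1+p+o(1))\,n/T_n=(\kappa_p+o(1))\,n/\ell.\qquad\square$$

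## 6. Observing an arbitrary agent bidirectionally

We now prove the matching lower bound for every plausible strategy.

First, $V_n\preceq V'_n$. Indeed, $V'_n$ is increasing, so it contains $u\vee u'$ for all $u\in V_n$ and $u'\in V'_n$. If $E_k=-1$, both $u_k$ and $u'_k$ exceed $x_{k-1}$. Otherwise $u_k\le x_{k-1}<u'_k$. In either case $u\wedge u'$ meets the constraint defining $V_n$ at time $k$.

Proposition 11(b) gives $\bar Q[V'_n]\ge e^{-\lambda S_n}n^{-2\gamma-1/2+o(1)}$. With Lemma 4 and Proposition 11(a), this yields
$$\lambda(y_n-S_n)\le\lambda\big(m(V'_n)-S_n\big)\le(\gamma+\tfrac12+o(1))\,\ell.\tag{5}$$

The factor $1+p$ comes from the following lemma, proved in the appendix.

**Lemma 15.** *There is a $J=J(p)$ with the following property. If $D_k=-1$ for $k\in[\sigma-2J-1,\sigma-1]$ and $E_k=-1$ for $k\in[\sigma-2J-1,\sigma]$, then $y_\sigma<y_{\sigma-1}+1$.*

**Theorem 16.** *For every plausible strategy, $K_n\ge(\kappa_p-o(1))\,n/\ell$.*

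*Proof.* Fix a small $\delta>0$ and let $L=\lfloor\delta\ell\rfloor$.

*Most periods are soon followed by a dissent.* Let $\sqrt n\le t\le n$ and $j=\lfloor(1+\delta)T_n\rfloor$. If there is no dissent in $[t,t+j]$, then Lemma 6, Lemma 5(a) and (5) give
$$\lambda(S_{t+j}-S_t)<\lambda(y_{t+j-1}-S_t)\le(\gamma+\tfrac12)\ell+a_pj+o(\ell).$$
The left side is $\mu j+o(\ell)$, so this has probability $o(1)$, uniformly in $t$. Hence, for all but $o(n)$ of the times $t\le n$, the earliest dissent at or after $t$ occurs by time $\min(t+j,n-L)$.

Call a dissent $\sigma>L$ *leading* if there is no dissent in $[\sigma-L,\sigma-1]$. Let $R$ count the leading dissents up to time $n-L$. A leading dissent serves at most $j+1$ of the times $t$ above, and any other dissent serves at most $L$. Thus
$$(1-o(1))\,n\le(j+1)R+LK_n.\tag{6}$$

*Leading dissents are repeated.* Call $\sigma$ *exceptional* if $x_k>S_k+\sqrt\ell$ for some $k\in[\sigma-2J-2,\sigma]$, or if $S_{\sigma+L}-S_{\sigma+1}\le(v+t^*)L/2$. By Lemma 5(a) and Hoeffding's inequality, each $\sigma$ is exceptional with probability $o(1/\ell)$. So there are $o(n/\ell)$ exceptional times.

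Let $\sigma$ be leading and not exceptional, with $X_{\sigma+1}=+1$. We claim that there is a dissent in $[\sigma+1,\sigma+L]$.

If agent 2 played $-1$ throughout $[\sigma-2J-1,\sigma]$, then $S_{\sigma+1}\ge y_{\sigma-1}+1>y_\sigma$ by Lemma 15. So $\sigma+1$ is a dissent.

Otherwise $E_s\ne-1$ for some $s$ in that interval, and Claim 3(a) gives $y_{\sigma+1}\le x_{s-1}+2J+2$. If the claim failed, Lemma 6 with $t=\sigma+1$ would give
$$S_{\sigma+L}<y_{\sigma+L-1}\le S_{\sigma+1}+\sqrt\ell+C+r_L.$$
By (2), this makes $\sigma$ exceptional when $n$ is large. This proves the claim.

The dissents so obtained are distinct and are not leading. By (4), $K_n\ge(1+p)R-o(n/\ell)$. Either $K_n>\kappa_pn/\ell$, or $LK_n\le\delta\kappa_pn$ and (6) gives
$$K_n\ge\Big(\frac{1-\delta\kappa_p}{1+\delta}-o(1)\Big)\frac{\kappa_pn}{\ell}.$$
Let $\delta\to0$. $\square$

Theorems 8, 14 and 16 prove parts (2) and (3) of Theorem 1.

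## 7. Doubt and larger groups

### 7.1. A small probability of stubbornness

Let $H=\lambda^{-1}\log(1/\varepsilon)$. If agent 1 thought that a partner who is not stubborn knows the state, she would follow a constant $-1$ until $S_n$ reached $H$. This takes about $H/v=\log(1/\varepsilon)/\mu$ periods. Part (4) says that an equally informed peer who sees her actions gets the same deference.

*Proof of Theorem 1(4).* Along a stubborn history, agent 1's threshold is now
$$y^\varepsilon_n=\frac1\lambda\log\frac{\varepsilon+(1-\varepsilon)Q[V_n]}{\varepsilon+(1-\varepsilon)\bar Q[V_n]}.$$
Here $W_n$ and $x_n$ are defined using the thresholds $y^\varepsilon$. The set $V_n$ and its score $y_n$ are defined from $x$ as before.

Since $y_n\ge0$, we have $y^\varepsilon_n\le\min(y_n,H)$. In the unidirectional case the claim follows by summing the bound of part (1). In the bidirectional case a mistake requires $S_n\le H$, so $M_\varepsilon\le(1+o(1))H/v$.

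For the lower bound fix $\delta\in(0,1)$. The bound on $\mathbb P[\mathcal R_n^c]$ holds unchanged. So, with probability tending to one, $\mathcal R_n$ holds for all $n\in[\sqrt H,(1-\delta)H/v]$.

Put $\tilde y_n=\min(y_n,(1-\delta/2)H)$. For these $n$ we have $x_{n-1}\le(1-\delta)H+o(H)$. Lemma 7 then gives $\tilde y_n\ge x_{n-1}+c\log n$, as well as
$$y_n^\varepsilon\ge\min\big(y_n,\ H+\lambda^{-1}\log Q[V_n]\big)-C\ge\tilde y_n-C.$$
A dissent $\sigma$ in the interior of this range has $x_\sigma\ge y^\varepsilon_{\sigma-1}$. Therefore
$$\tilde y_{\sigma+1}\ge\tilde y_{\sigma-1}+c\log\sigma-C.$$
The sequence $\tilde y$ is nondecreasing and lies in $[0,H]$, so there are $O(H/\log H)$ such dissents. Hence $M_\varepsilon\ge(1-\delta-o(1))H/v$. $\square$

### 7.2. Many Bayesian agents

*Proof of Theorem 1(5).* Index the Bayesian agents by $i\le N$. Let $W^i_n$ be the set of paths consistent with agent $i$'s actions, let $x^i_n=m(W^i_n)$, and let $z_n=\sum_ix_n^i$. Put
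$$V_n=\{u:u_k>z_{k-1}\text{ for }1\le k\le n\},\qquad y_n=m(V_n).$$
As in Claim 2, agent $i$ plays $\operatorname{sgn}(S^i_n-\theta^i_n)$, where $\theta^i_n=y_{n-1}-\sum_{j\ne i}x^j_{n-1}$. The stubborn agent is *exposed* if $V_n$ becomes empty. This happens exactly when $z_k\ge k+1$ for some $k$.

*He escapes exposure with positive probability.* Choose $\eta>0$ with $N(v+2\eta)<1$. Condition on everyone playing $-1$ up to a large time $M$. This event has positive probability, since it occurs if all signals up to $M$ are $-1$. On it, $z_k\le0$ for $k\le M$.

The sets $W^i_M$ are decreasing. By Lemma 4 and Hoeffding's inequality, the conditional probability that $S^i_k>(v+\eta)k$ is at most $e^{-\eta^2k/2}$. As in Lemma 5(a), for $k>M$ the conditional probability that $x^i_k$ is defined and exceeds $S^i_k+\eta k$ is at most $e^{-\lambda\eta k}$. Exposure requires one of these events for some $i$ and some $k>M$. Their probabilities sum to less than one when $M$ is large.

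*If he is never exposed, mistakes persist.* Call a period $k$ *unanimous* if all the Bayesian agents play $+1$. Then every $x^i$ weakly increases, so
$$y_{k+1}>z_k\ge y_{k-1}+(x^1_k-\theta^1_k).\tag{7}$$

Cut time into blocks of a large fixed length $L$. For a block $(s,s+L]$, let $\pi$ be the probability, given the history up to $s$, that it is unanimous throughout and no exposure occurs.

Suppose that this happens and that $\pi\ge L^{-1/4}$. For $k$ in the second half of the block and any $u$,
$$Q[U_k=u\mid W^1_k]\le\frac{Q[U_k=u\mid W^1_s]}{Q[W^1_k\mid W^1_s]}\le\frac{CL^{-1/2}}{\pi}\le CL^{-1/4}.$$
By Claim 3(c) and (7), $y_{k+1}-y_{k-1}\ge c\log L$ for all these $k$. Since $y$ is nondecreasing and $y_n\le n$, such blocks have upper density at most $C/\log L$.

By the strong law for martingales, unanimous blocks with $\pi<L^{-1/4}$ almost surely have upper density at most $L^{-1/4}$. So for large $L$, the blocks containing a mistake have lower density at least $\frac12$. $\square$

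## 8. Conclusion

In the HMST model, being observed lowers agent 1's exponent of learning by a modest factor. We have shown that it also makes her learning depend on her partner's willingness to change his mind. The same sequence of wrong actions only slows her when he cannot see her, and keeps her wrong almost all the time when he can.

Several questions remain. We prove the sharp constant in probability, and only the order of the upper bound almost surely. We do not know whether a partner who sees agent 1's signals can beat stubbornness in the bidirectional case. For groups we show that mistakes have positive frequency, but we have not calculated it.

## Appendix A. Additional proofs

The *chord* of a path on a time interval is the linear interpolation between its endpoints. We use the following standard bound, which follows from the maximal inequality of Serfling [1974] applied to each half of the interval:

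**(B)** Conditioned on its endpoint, a walk of $j$ steps strays more than $h\sqrt j$ from its chord with probability at most $Ce^{-ch^2}$.

**Proof of Lemma 4.** The Four Functions Theorem (Ahlswede and Daykin [1978]) concerns nonnegative functions on a finite distributive lattice. It states that if $f_1(u)f_2(u')\le f_3(u\vee u')f_4(u\wedge u')$ for all $u,u'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Paths of a common parity, with starting points in a finite set, form such a lattice.

For a fixed starting point, $Q$ and $\bar Q$ are proportional to $\omega(u)=e^{\lambda u_n/2}$ and $\bar\omega(u)=e^{-\lambda u_n/2}$. Taking
$$(f_1,f_2,f_3,f_4)=(\omega1_V,\ \bar\omega1_{V'},\ \omega1_{V'},\ \bar\omega1_V)$$
gives $m(V)\le m(V')$. For an increasing event $A$, taking $(\omega1_{V\cap A},\ \omega1_{V'},\ \omega1_{V'\cap A},\ \omega1_V)$ gives $Q[A\mid V]\le Q[A\mid V']$. The same works with $\bar\omega$. $\square$

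**Proof of Proposition 11.** Statements in probability depend only on the law of $S$. We may therefore apply Theorem 10 to any deterministic stretch of steps, read forwards or backwards.

*Upper bounds.* Take $f=0$ and $(A,A')=(0,\infty)$ in Theorem 10. The events $\{Y_k\ge-h_n\text{ for all }k\le n\}$ and $\{Y_n>0\}$ are increasing in $U$, hence positively correlated. By the Central Limit Theorem, $Q[Y_n>0]=n^{o(1)}$. Thus
$$Q[Y_k\ge-\ell^6\text{ for all }k\le n]\le n^{-\gamma+o(1)},\tag{8}$$
and likewise for $-Y$. This gives the upper bound in (a).

Let $n'=\lfloor n/3\rfloor$. The event in (c) implies each of the following:

- $Y_k\ge-\ell^5$ for $k\le n'$;
- $Y_{n-k}-Y_n\ge-2\ell^5$ for $k\le n'$;
- $|Y_n|\le\ell^5$.

The first two depend on disjoint sets of steps, and each has probability at most $n^{-\gamma+o(1)}$ by (8). Given those steps, the third has probability at most $C\ell^5/\sqrt n$. This proves (c).

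*Lower bounds.* Let $M=\lceil\sqrt\ell\rceil$, $d=M-S_M$ and $\psi(k)=\min(k-M,n-k)^{1/4}$. Note that $d\le3\sqrt\ell$. With probability tending to one, $d\ge qM$ and
$$x_{k-1}<S_k+qM/2+\psi(k)\qquad\text{for all }M\le k\le n.$$
Indeed, $\mathbb Ed=2qM$, and by Lemma 5(a) the display fails with probability at most $C\sum_ke^{-\lambda(qM/2+\psi(k))}\to0$. This is the only place where the strategy enters.

On this event, $U\in V'_n$ whenever its first $M$ steps go up and
$$Y_k-Y_M\ge\psi(k)-qM/2\qquad\text{for all }M\le k\le n.\tag{9}$$
The first requirement has probability $p^M=n^{o(1)}$ and gives $Y_M=d$. By Theorem 10 on $[M,n]$, (9) has probability at least $n^{-\gamma+o(1)}$. This proves (a).

For (b) we also require $Y_n=Y_M$. Now let $n'=\lfloor(n-M)/3\rfloor$, fix a large $A$, and let $I=(A\sqrt{n'},(A+1)\sqrt{n'})$. Require each of the walks
$$(Y_{M+k}-Y_M)_{k\le n'}\qquad\text{and}\qquad(Y_{n-k}-Y_n)_{k\le n'}$$
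to stay at or above $k^{1/4}-qM/2$ and to end in $I$. By Theorem 10 and independence, this has probability at least $n^{-2\gamma+o(1)}$.

Given these steps, $Y_n=Y_M$ prescribes the increment of $Y$ on the middle stretch $[M+n',n-n']$. That increment is an even number of absolute value at most $\sqrt{n'}$.

With probability tending to one as $A\to\infty$, uniformly in large $n$, the increment of $S$ on this stretch is within $A\sqrt{n'}$ of its mean and $S$ stays within $A\sqrt{n'}/4$ of its chord. The local limit theorem then gives probability at least $c_A/\sqrt n$ to the prescribed increment of $U$. Given that increment, (B) shows that $U$ stays within $A\sqrt{n'}/4$ of its chord with probability at least $\frac12$.

In that case $Y-Y_M\ge A\sqrt{n'}/2\ge\psi$ on the middle stretch, so (9) holds. Multiplying the bounds, and letting $A\to\infty$ after $n\to\infty$, proves (b). $\square$

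**Proof of Lemma 12.** We first show that on $\mathcal R_n$, for large $n$,
$$y_n\le S_n+C\ell^4.\tag{10}$$

Let $M=\lceil\ell^4\rceil$ and $d=M-S_M\in[qM,2M]$. Choose $M=s_0<\dots<s_b=n$, with $b=O(\ell)$, so that the lengths $j_i=s_i-s_{i-1}$ are at least $M$, neighboring lengths are within a factor of $8$, and $j_1=j_b=M$. To do so, let the lengths double from both ends towards the middle. Put $g_0=g_b=0$. For $0<i<b$, let $g_i$ be the least even integer that is at least $3\ell\sqrt{j_i+j_{i+1}}$.

Require that the first $M$ steps of $U$ go up, that $Y_{s_i}=d+g_i$ for every $i$, and that on block $i$ the walk $U$ stays within $\ell\sqrt{j_i}$ of its chord. The prescribed increment on block $i$ has the right parity and is within $C\ell\sqrt{j_i}=o(j_i)$ of its mean. By Stirling's formula and (B), each block succeeds with probability at least $e^{-C\ell^2}$. The total probability is thus at least $p^Me^{-C\ell^3}$.

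On $\mathcal R_n$, the walk $S$ stays within $2\ell\sqrt{j_i}$ of its chord on block $i$. So throughout that block
$$Y\ge d+\min(g_{i-1},g_i)-3\ell\sqrt{j_i}\ge d-3\ell\sqrt M>\ell^2+1.$$
As $x_{k-1}\le S_k+1+\ell^2$, the path lies in $V_n$. Hence $\bar Q[V_n]\ge e^{-\lambda(S_n+d)-C\ell^4}$, which gives (10).

Almost surely there are infinitely many dissents, since otherwise Lemma 6 would give $S_k\le t^*k+O(\log k)$. By Theorem 8 there are then infinitely many first dissents.

Let $k\le n$ be sufficiently late, and let $\sigma\le k$ be the latest first dissent. By Theorem 8(c) there is no dissent in $[\sigma+2,k]$. If $k\ge\sigma+3$, then $\mathcal R_n$, Lemma 6 with $t=\sigma+2$, and (10) at time $\sigma+2$ give
$$v(k-\sigma)-\ell\sqrt{k-\sigma}\le S_k-S_\sigma<y_{k-1}-S_\sigma\le C\ell^4+t^*(k-\sigma).$$
So in every case $k-\sigma\le C\ell^4$.

By Lemma 5(b) with $h=\ell^2$ and the Borel–Cantelli Lemma, almost surely for all large $n$, all such pairs satisfy $x_k\ge x_\sigma-\ell^2$. With Theorem 8(a), this gives $x_k\ge S_k-C\ell^4$. The finitely many early $k$ satisfy the same bound once $n$ is large, and the lemma follows. $\square$

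**Proof of Lemma 15.** Let $s=\sigma-2J-1$, and let $w$ be the least integer greater than $x_{\sigma-1}$. By Claim 3(b), $x_{s-1}\ge\dots\ge x_{\sigma-1}$. So paths in $V_{\sigma-1}$ stay at or above $w$ on $[s,\sigma-1]$. Such a path leaves $V_\sigma$ only by stepping down from $u_{\sigma-1}=w$. If $w$ and $\sigma-1$ have different parities this is impossible, and $y_\sigma=y_{\sigma-1}$.

Otherwise, condition $\bar Q[\,\cdot\mid V_{\sigma-1}]$ on $U_s=z$, where $z\ge w$ has the parity of $w$. On $[s,\sigma-1]$ this is a walk from $z$ conditioned on $U_k>x_{k-1}$ for all $k$. By Lemma 4 it dominates a walk from $w$ conditioned to stay at or above $w$. It is therefore no more likely to end at $w$, and so
$$\bar Q[V_\sigma\mid V_{\sigma-1}]\ge\rho_{2J+1}/\rho_{2J}.$$
Since $4pq>q/p$, (2) lets us choose $J$ so that this ratio exceeds $q/p=e^{-\lambda}$. Then $\lambda(y_\sigma-y_{\sigma-1})\le-\log\bar Q[V_\sigma\mid V_{\sigma-1}]<\lambda$. $\square$
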